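# How Many Words Does an Overcomplete Topic Model Need? Uniqueness of Sparse Tensor Decompositions up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $n$-persistent topic model, a document is written in blocks of $n$ words that share a topic. Anandkumar, Hsu, Janzamin and Kakade showed that two full blocks identify $\Theta(p^n)$ random sparse topics over a vocabulary of size $p$. We ask what can be identified when the document stops earlier, and find the sharp threshold for every length.

Let $N_m=\binom{p+m-1}{m}$, and let each topic have an unknown random support of size $d$, where $\log p\ll d\ll p/\log p$. For generic parameters, documents of $2\le m\le n$ words identify up to $(1+o(1))N_m/d$ topics. One word from the second block raises the threshold to $(1+o(1))N_n$, and further words do not raise it. Thus $n+1$ words suffice. If the topic correlations are instead worst case, the same jump occurs exactly at word $2n$.

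These results follow from an asymptotic sparse analogue of the Alexander–Hirschowitz theorem: a generic sum of tensors $a_j^{\otimes n}\otimes b_j$, with randomly supported $a_j$, has a unique most parsimonious decomposition up to any fixed fraction of the parameter count. The proof combines a monomial degeneration with an inequality from percolation theory.

## 1 Introduction

Moment methods recover a latent variable model from the joint law of a few observations. The number of observations is the main cost of the approach, because each additional one multiplies the size of the moment tensor by the observed dimension. In a topic model, this number is the length of a document. The cost matters most for overcomplete models, where topics outnumber words and low-order moments may contain too few equations.

Anandkumar, Hsu, Janzamin and Kakade [1] showed that sparsity and *topic persistence* together make overcomplete models identifiable. In their model a topic is kept for $n$ consecutive words and then redrawn. They arrange the law of two consecutive blocks as a matrix and find the topics in its column space. This uses $2n$ words and handles $q\le(cp/n)^n$ random sparse topics, for $c<1$.

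The second block serves only to reveal that column space. It is natural to ask how much of the block is needed. With a single word of it, the moment matrix has rank at most $p$, so we see a vanishing fraction of a space of dimension $q=\Theta(p^n)$. We show that this fraction generically determines all the topics.

### 1.1 Summary of results

**Thresholds for every document length.** Suppose that each topic has $d$ random words, with $\log p\ll d\ll p/\log p$. We call the topics identifiable if no other topic-word matrix, with no more columns and no more nonzero entries, explains the data. The supports are not given. Up to a factor $1+o(1)$, the largest identifiable number of topics is as follows (Corollary 1).

| Words per document | Generic topic correlations | Worst-case non-degenerate correlations |
|---|---|---|
| $2\le m\le n$ | $N_m/d$ | $N_m/d$ |
| $n<m<2n$ | $N_n$ | $N_n/d$ |
| $m\ge 2n$ | $N_n$ | $N_n$ |

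The main result is the entry $N_n$ at $m=n+1$. It allows unequal degrees and covers the entire range of sizes and degrees in the random model of [1]. For example, when $n=2$, three words identify almost $p^2/2$ topics, whereas [1] uses four words for fewer than $p^2/4$.

The guarantee in [1] holds for every non-degenerate correlation matrix, while ours at $n+1$ words holds for almost every one. The last column shows that this difference is unavoidable.

**Uniqueness of sparse tensor decompositions.** Consider $\sum_{j\le q}a_j^{\otimes n}\otimes b_j$, where the $a_j$ have random supports of size $d$ and $b_j\in\mathbb C^k$. There are $q(d-1+k)$ parameters and $kN_n$ equations. We prove generic uniqueness whenever
$$q\le(1-\varepsilon)\,\frac{kN_n}{d-1+k},$$
for every $k\ge1$ (Corollary 2). The case $k=1$ is the sparse Waring problem.

### 1.2 Overview of techniques

**Why the column space is not enough.** Below $2n$ words, the column space of the moment matrix typically contains none of the tensors $a_j^{\otimes n}$. We therefore work with tangent spaces to the model.

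**Reduction to one topic at a time.** We call a topic *free* over a subspace if it satisfies a first-order and a second-order rank condition modulo that subspace. Suppose the topics can be split into $k$ groups so that each topic is free over all other topics together with the tangent spaces of the others in its group. We show that the decomposition is then globally unique. The argument handles all competing supports at once, without a union bound over them.

**Surviving monomials.** Choose a basis of the quotient space greedily from the monomials. A topic is free if its support contains certain small configurations of these surviving monomials. Counting dimensions shows that a constant fraction of all monomials survive, but does not say where they lie.

**Symmetry and steepness.** Symmetry among the words shows that monomials in the first few words survive at least as often as those in the remaining words. The same symmetry lets us place the topic under study among the first words. A percolation inequality then turns these bounds on expectations into bounds that hold with very high probability. It costs an arbitrarily small fraction of the number of topics, so the constant in the threshold is preserved.

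### 1.3 Related works

**Identifiability of topic models.** The closest work is [1], from which we take the model and the random supports. Document length has also been studied for arbitrary single-topic mixtures [2] and for latent Dirichlet allocation [3]. Those settings have no partial blocks and no general topic correlations. For dense generic vectors, the span of the $a_j^{\otimes n}$ contains no other symmetric rank-one tensor when $q\le N_n-p$ [4]; see [5] for the boundary cases when $n=2$. Applying this requires the whole span.

**Dense tensor decompositions.** For $n\ge3$, generic symmetric tensors have unique decompositions up to about $N_n/p$ terms [6, 7]. For dense terms $a_j^{\otimes n}\otimes b_j$ with $b_j\in\mathbb C^p$, Blomenhofer and Casarotti [8, Theorem 4.8], using [9], obtain uniqueness when
$$q+1\le \frac{pN_n}{2p-1}-(2p-1).$$
This reaches order $p^n$ with a tensor of order $n+1$. It stops at about $N_n/2$, which is the parameter count for dense factors. These theorems do not cover sparse factors, which form a null set. The method of [8] needs an irreducible variety invariant under a group acting irreducibly, and fixing a support destroys this structure. Our thresholds exceed the dense ones by a factor $p/d$ at $n$ words and by a factor two at $n+1$ words.

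**Sparse factor analysis.** Drton, Grosdos, Portakal and Sturma [10] study dimensions of sparse factor models, which are close to our case $n=2$, $k=1$. They show that sparse patterns can fall short of the expected dimension. Their lower bound uses a triangular pattern and hence requires $q\le p$.

**Sources of the techniques.** Deducing uniqueness from the variation of tangent spaces goes back to work on weak defectivity [11, 12]. Splitting one tensor factor into coordinate subspaces is used in [13], and monomial degenerations of secant varieties in [14, 15]. Lemma 3 is a combinatorial shifting argument. Lemma 4 is a Poisson version of the exponential steepness inequality of Grimmett and Piza [16]. Combining symmetry with a sharp threshold to reach a counting bound is inspired by the proof that Reed–Muller codes achieve erasure capacity [17]. We prove the versions that we need.

## 2 Model

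**Notation.** We fix $n\ge2$ and write $N=N_n$. Logarithms are natural. The topic-word matrix is $A=[a_1|\cdots|a_q]$. Its $j$-th column has support $S_j\subseteq[p]$ and degree $d_j=|S_j|\ge2$. Thus $\|A\|_0=\sum_jd_j$. The Khatri–Rao power $A^{\odot r}$ has columns $a_j^{\otimes r}$.

Let $\mathcal M=\{\alpha\in\mathbb N^p:\sum_i\alpha_i=n\}$, and let $V=\mathbb C^{\mathcal M}$ have basis $(e_\alpha)$. We identify an $n$-subset of $[p]$ with its indicator vector in $\mathcal M$. Removing repeated entries from $a^{\otimes n}$ gives
$$\nu(a)=(a^\alpha)_{\alpha\in\mathcal M}\in V.$$
For $\lambda\in\mathbb C^p$, put $\lambda(\alpha)=\sum_i\lambda_i\alpha_i$, and let $\lambda$ act on $V$ by $(\lambda\cdot y)_\alpha=\lambda(\alpha)y_\alpha$. These operators commute. Vectors in $\mathbb C^S$ are extended by zero. If $a$ has support $S$, define
$$T(a)=\{\lambda\cdot\nu(a):\lambda\in\mathbb C^S\}.$$
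This is the tangent space obtained by varying $a$ within its support, since $\dot a_i=\lambda_ia_i$ gives $\dot\nu=\lambda\cdot\nu$. Inspecting the coordinates $\alpha=ne_i$ shows that $\dim T(a)=|S|$, and that $\lambda\cdot\nu(a)\in\mathbb C\nu(a)$ exactly when $\lambda$ is constant on $S$. We abbreviate
$$\nu_j=\nu(a_j),\qquad T_j=T(a_j),\qquad L=\operatorname{span}(\nu_1,\dots,\nu_q).$$

### 2.1 Persistent topic model with documents of any length

The columns of $A$ are probability vectors. A vector $h$ of topic proportions is drawn from a prior on the simplex. Given $h$, topics $y_1,y_2,\dots$ are drawn independently from $h$. Given the topics, the words are independent, and word $l$ is drawn from column $y_{\lceil l/n\rceil}$ of $A$. We observe the law of the first $m$ words. We write $\mu=\mathbb E[h]$ and $C=\mathbb E[hh^\top]$, and call the prior *non-degenerate* if $C$ has full rank.

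**Definition 1 (Identifiability).** A model with matrix $A$ is *identifiable from $m$ words* if the following holds. Whenever an $n$-persistent model with $q'\le q$ topics, matrix $A'$ satisfying $\|A'\|_0\le\|A\|_0$, and any prior has the same law of the first $m$ words, $A'$ is a column permutation of $A$.

As in [1], the true topics are singled out by their sparsity. The supports of $A'$ are otherwise arbitrary.

With $R=\lceil m/n\rceil$, the law depends on the prior only through
$$\mathbb E[h^{\otimes R}]\in\mathcal C_R:=\operatorname{conv}\{v^{\otimes R}:v\text{ in the simplex}\}.$$
The affine hull of $\mathcal C_R$ contains $v^{\otimes R}$ whenever $\mathbf 1^\top v=1$, because a polynomial vanishing on the simplex vanishes on that hyperplane. For $R=2$, the affine hull consists of the symmetric matrices whose entries sum to one.

**Definition 2 (Generic parameters).** Fix the supports. A property holds for *generic* model parameters if it holds for Lebesgue-almost every pair $(A,\mathbb E[h^{\otimes R}])$, with measure taken in the affine hull of the parameter set. For complex parameters, *generic* means outside a proper algebraic subset.

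Marginalization maps $\mathcal C_{R+1}$ affinely onto $\mathcal C_R$. Hence generic identifiability from $m$ words implies generic identifiability from more words.

## 3 Conditions for Generic Identifiability

We first give a sufficient condition on a fixed support pattern. We then treat random patterns, and finally give matching necessary conditions.

### 3.1 Deterministic conditions

**Definition 3 (Free topic).** A vector $a$ with support $S$ is *free* over a subspace $W\subseteq V$ if

- **(F1)** $T(a)\cap W=0$, and
- **(F2)** every $\lambda\in\mathbb C^S$ with $\lambda\cdot T(a)\subseteq W+T(a)$ is constant on $S$.

Condition (F1) says that no tangent direction is lost modulo $W$. Condition (F2) says that, modulo $W$, the tangent space moves whenever the direction of $a$ does.

**Condition 1 (Free splitting into $k$ groups).** There is a partition $[q]=G_1\sqcup\dots\sqcup G_k$, with empty groups allowed, such that the following holds for generic $A$ with the given supports. For every $g$ and every $j\in G_g$, the vector $a_j$ is free over
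$$W_j=\sum_{l\notin G_g}\mathbb C\nu_l+\sum_{l\in G_g\setminus\{j\}}T_l .\tag{1}$$

**Theorem 1 (Identifiability for a fixed pattern).** Suppose that Condition 1 holds.

(a) If $k=1$, the model is generically identifiable from $n$ words.

(b) If $k$ is at most the generic rank of $A$, the model is generically identifiable from $n+1$ words.

(c) For any $k$, the model is identifiable from $2n$ words for generic $A$ and every non-degenerate prior.

The proof is in Appendix A.

### 3.2 Random topic-word structures

Now let the $S_j$ be independent, with $S_j$ uniform among subsets of size $d_j$. The number of topics and the degrees are prescribed functions of $p$, and $p\to\infty$. Fix $\rho\in(0,1)$.

**Condition 2 (Degree condition).** The degrees satisfy
$$d_{\min}\ge\frac{n^2}{(1-\rho)^2}\log p,\qquad d_{\max}=\begin{cases}o(p),&n\ge3,\\ o(p/\log p),&n=2.\end{cases}$$

**Theorem 2 (Identifiability for random patterns).** Under Condition 2, each of the following statements holds with probability $1-O(p^{-1/3})$ over the supports.

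(a) If $q\le\rho N$, the model is generically identifiable from $n+1$ words. It is also identifiable from $2n$ words for generic $A$ and every non-degenerate prior.

(b) If $\|A\|_0\le\rho N$, the model is generically identifiable from $n$ words.

The proof is in Appendix B. For $2\le m<n$, the first $m$ words form one block of an $m$-persistent model, so part (b) also applies with $m$ in place of $n$.

**Remark 1 (Comparison with [1]).** The random model in [1] assumes $q\le(cp/n)^n\le N/2$ and $d_{\max}\le(cp)^{1/n}$. Its lower bound on the degrees implies $d_{\min}>2n^3\log p\ge4n^2\log p$. These assumptions imply those of Theorem 2(a) with $\rho=1/2$.

### 3.3 Necessary conditions and sharp thresholds

**Theorem 3 (Non-identifiability).** The following hold for every support pattern.

(a) If $m\le n$ and $\|A\|_0>N_m$, generic models are not identifiable from $m$ words.

(b) If $q>N$, then for every $m$, generic models are not identifiable from $m$ words.

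(c) If $\|A\|_0>N+d_{\max}N_{n-1}$, then for generic $(A,\mu)$ there is a non-degenerate prior with mean $\mu$ for which the model is not identifiable from $2n-1$ words.

In each case there is a competing topic model with the same supports.

The proof is in Appendix C.

**Corollary 1 (Sharp thresholds).** Fix $m\ge2$ and $\varepsilon\in(0,1)$. Let all degrees equal $d$, where $d/\log p\to\infty$ and $d=o(p/\log p)$. Put
$$q^*=\begin{cases}N_m/d,&m\le n,\\ N_n,&m\ge n+1.\end{cases}$$
If $q\le(1-\varepsilon)q^*$, then with probability $1-O(p^{-1/3})$ the model is generically identifiable from $m$ words. If $q\ge(1+\varepsilon)q^*$, generic models are not identifiable.

Suppose instead that we require identifiability for generic $(A,\mu)$ and *every* non-degenerate prior with mean $\mu$. The threshold is then $N_n/d$ for $n<m<2n$, and is $q^*$ for all other $m$.

*Proof.* Apply Theorem 2 with $\rho=1-\varepsilon$, and Theorem 3. Note that $dN_{n-1}=dnN/(p+n-1)=o(N)$. ∎

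**Remark 2 (Scope).** In Theorem 2 the matrix $A^{\odot n}$ has full column rank. So once $A$ is known, $n$ words determine $\mu$, and $n+1$ words determine $AC$. Our results concern exact moments and give neither an efficient algorithm nor a sample complexity bound. They do not cover constant degrees or degrees proportional to $p$.

## 4 Identifiability via Uniqueness of Tensor Decompositions

### 4.1 Moments of a partial block

**Lemma 1 (Moment forms).** For $m\le n$, the law of the first $m$ words is $\sum_j\mu_ja_j^{\otimes m}$. For $1\le r\le n$, the law of the first $n+r$ words is
$$A^{\odot n}\,C\,(A^{\odot r})^\top .\tag{2}$$
The law of $R$ full blocks is $(A^{\odot n})^{\otimes R}\,\mathbb E[h^{\otimes R}]$.

*Proof.* Given $h$, the blocks are independent, and the first $r$ words of a block have law $A^{\odot r}h$. Take the product and average over $h$. ∎

In particular, $n+1$ words have law $\sum_ja_j^{\otimes n}\otimes(ACe_j)$.

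### 4.2 Sparse decompositions with one dense factor

For $B=[b_1|\cdots|b_q]\in\mathbb C^{k\times q}$, define
$$\Phi(A,B)=\sum_{j=1}^q\nu_j\otimes b_j,\qquad P_k(A)=\sum_{j=1}^q(d_j-1+k)=\|A\|_0+(k-1)q .$$
The number $P_k(A)$ counts the parameters after rescaling. We call the decomposition *sparsely unique* if every decomposition $\Phi(A,B)=\Phi(A',B')$ into nonzero terms with $P_k(A')\le P_k(A)$ has the same terms up to order. Here $A'$ may have any number of columns and any supports, including supports of size one.

**Theorem 4 (Deterministic uniqueness).** Under Condition 1, the decomposition $\Phi(A,B)$ is sparsely unique for generic complex $A$ with the given supports and generic $B\in\mathbb C^{k\times q}$.

For random supports, we allow $k\ge1$ to depend arbitrarily on $p$.

**Condition 3 (Size condition).** $P_k(A)\le(\rho+o(1))\,kN$.

**Theorem 5 (Random patterns split freely).** Under Conditions 2 and 3, Condition 1 holds with probability $1-O(p^{-1/3})$.

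**Corollary 2 (Uniqueness up to the parameter count).** Under Conditions 2 and 3, with probability $1-O(p^{-1/3})$ over the supports, a generic decomposition $\Phi(A,B)$ is sparsely unique.

The constant $\rho$ may be arbitrarily close to one. It cannot exceed one, because $P_k(A)>kN$ forces a generic decomposition to lie in a positive-dimensional family.

## 5 Proof Techniques and Auxiliary Results

### 5.1 Proof sketch

Conditions 2 and 3 give a free splitting (Theorem 5). A free splitting gives sparse uniqueness (Theorem 4), and sparse uniqueness gives identifiability (Theorem 1).

For Theorem 4, suppose that a second decomposition exists on an open set of parameters. It has no more parameters than the first, so the two parametrizations have the same tangent spaces. Rescaling one competing term leaves the tangent space fixed. Freeness implies that the only such motions rescale the original terms. Each competing term is therefore a combination of original terms, and we show that only one can occur.

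Theorem 5 rests on the three lemmas below, which are proved in Appendix B.

### 5.2 Analysis of random structures

Put $w(\alpha)=\sum_i(n+1)^i\alpha_i$, and write $\beta\prec\alpha$ if $w(\beta)<w(\alpha)$. Equivalently, $\beta_u<\alpha_u$ at the largest index $u$ where they differ. The monomials that *survive* a subspace $W\subseteq V$ are
$$H(W)=\{\alpha\in\mathcal M:\ e_\alpha\notin W+\operatorname{span}(e_\beta:\beta\prec\alpha)\}.$$
They index a basis of $V/W$, so
$$|H(W)|=N-\dim W,\qquad W\subseteq W'\ \Longrightarrow\ H(W')\subseteq H(W).\tag{3}$$
A *common link* of two distinct words $i,i'$ is an $(n-1)$-set $E\subseteq[p]\setminus\{i,i'\}$ such that both $E\cup\{i\}$ and $E\cup\{i'\}$ survive.

**Lemma 2 (Monomial criterion).** Let $|S|\ge2$ and $i_0\in S$. Suppose that for every other $i\in S$, the words $i_0,i$ have two distinct common links contained in $S$. Then some vector with support $S$ is free over $W$.

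To describe the spaces (1), we use two types of *items*. A point item with support $S$ contributes $\mathbb C\nu(a)$ and has weight one. A tangent item contributes $T(a)$ and has weight $|S|$.

For a finite multiset $\omega$ of items, give each item its own generic vector $a$, and let $W(\omega)$ be the sum of the contributions. The set $H(\omega)=H(W(\omega))$ is determined by finitely many generic ranks, so it depends only on $\omega$. By (3), adding an item only removes elements from $H(\omega)$, and the number removed is at most the weight of the item.

**Lemma 3 (Early monomials survive).** Let $\omega$ be a random multiset of items whose law is invariant under permutations of $[p]$. For $s\le p-n$ and every $n$-set $\alpha\subseteq[s]$,
$$\Pr[\alpha\notin H(\omega)]\le \mathbb E[\operatorname{weight}(\omega)]\Big/\binom{p-s}{n}.$$

**Lemma 4 (Exponential steepness).** Under $\Pr_u$, let $\omega$ be a finite vector of independent Poisson variables whose means are $u$ times fixed numbers. Let $f(\omega)$ be bounded and nonincreasing, and suppose that increasing one coordinate by one decreases $f$ by at most $D>0$. Then for $v>1$ and $r>0$,
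$$\Pr\nolimits_1\big[f\le\mathbb E_vf-r\big]\le v^{-r/D}.$$

# Appendix

## A Proof of the Deterministic Results (Theorems 1 and 4)

### A.1 Freeness as a rank condition

Let $\Lambda(S)=\{\lambda\in\mathbb C^S:\lambda_{\min S}=0\}$. For $a$ with support $S$, define the linear map
$$\Psi_{a,W}:\Lambda(S)\times(\mathbb C^S)^S\to(V/W)^S,\qquad
\big(\lambda,(\kappa_u)_u\big)\mapsto\big(\lambda\cdot e_u\cdot\nu(a)-\kappa_u\cdot\nu(a)\big)_{u\in S}.\tag{4}$$
Here $e_u\in\mathbb C^p$ is a coordinate vector.

The vector $a$ is free over $W$ exactly when $\Psi_{a,W}$ is injective. Indeed, constant weights act on $T(a)$ as scalars, so (F2) says that every kernel element has $\lambda=0$. Condition (F1) says that the map is injective on the subspace $\lambda=0$.

Consequently, freeness is Zariski open in any algebraic family of pairs $(a,W)$ in which the support of $a$ and $\dim W$ are constant. To prove generic freeness, it suffices to find one free pair at which $\dim W$ has its generic value.

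### A.2 Motions that preserve the tangent space

Assume Condition 1, and normalize each $a_j$ so that its first nonzero entry is one. Let $\mathcal A$ be a nonempty Zariski open set of such matrices on which all the freeness conditions hold. By (F1), the $\nu_j$ are independent on $\mathcal A$, and the sums
$$U_g=\bigoplus_{l\notin G_g}\mathbb C\nu_l\ \oplus\ \bigoplus_{l\in G_g}T_l\tag{5}$$
are direct. For $j\in G_g$ we have $U_g=W_j\oplus T_j$.

**Lemma 5.** For generic $A$, we have $T_j\not\subseteq U_g$ whenever $j\notin G_g$.

*Proof.* Non-containment is open on $\mathcal A$, so suppose that $T_j\subseteq U_g$ throughout $\mathcal A$. Fix a nonconstant $\chi\in\mathbb C^{S_j}$, and write
$$\chi\cdot\nu_j=\sum_{l\notin G_g}c_l\nu_l+\sum_{l\in G_g}\kappa_l\cdot\nu_l .$$
By (5), the coefficients $c_l\in\mathbb C$ and $\kappa_l\in\mathbb C^{S_l}$ are holomorphic in $A$.

Fix $l\in G_g$ and vary only $a_l$, in the direction $\lambda\in\Lambda(S_l)$. The left side does not change. All terms containing derivatives of coefficients lie in $U_g$. Hence $\kappa_l\cdot\lambda\cdot\nu_l\in U_g$. Since also $\kappa_l\cdot\nu_l\in U_g$, we obtain
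$$\kappa_l\cdot T_l\subseteq W_l+T_l.$$
By (F2), each $\kappa_l$ is constant, so $\chi\cdot\nu_j\in L$. But (F1) gives $T_j\cap L=\mathbb C\nu_j$. This contradicts the choice of $\chi$. ∎

Let $\mathcal P$ be the smooth irreducible variety of pairs $z=(A,B)$ with $A$ normalized, the given supports, and all $b_j\ne0$. Its dimension is $P=P_k(A)$. A tangent vector is $\xi=(\lambda_j,\dot b_j)_j$ with $\lambda_j\in\Lambda(S_j)$, and
$$d\Phi(\xi)=\sum_j\big((\lambda_j\cdot\nu_j)\otimes b_j+\nu_j\otimes\dot b_j\big).$$
The image of $d\Phi$ is
$$\mathcal T(z)=L\otimes\mathbb C^k+\sum_jT_j\otimes b_j .\tag{6}$$

**Lemma 6.** For generic $z\in\mathcal P$, the map $d\Phi$ is injective. Moreover, if $\mathcal T$ is constant along a holomorphic curve through $z$ with velocity $\xi$, then
$$d\Phi(\xi)\in\operatorname{span}(\nu_j\otimes b_j:j\in[q]).$$

*Proof.* Let $\mathcal K(z)$ be the space of tangent vectors $\xi$ such that
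$$(\lambda_j\cdot\chi\cdot\nu_j)\otimes b_j+(\chi\cdot\nu_j)\otimes\dot b_j\in\mathcal T(z)\quad\text{for all }j\text{ and all }\chi\in\mathbb C^{S_j}.\tag{7}$$
This expression is the derivative of $(\chi\cdot\nu_j)\otimes b_j\in\mathcal T$. So $\mathcal K(z)$ contains the velocity of every curve along which $\mathcal T$ is constant. It also contains the $q$-dimensional space given by $\lambda_j=0$ and $\dot b_j\in\mathbb Cb_j$ for all $j$. It therefore suffices to show that generically $\dim\mathcal T=P$ and $\dim\mathcal K=q$.

The first equality is an open condition. Where it holds, $\mathcal K$ is the kernel of a map of vector bundles, so $\dim\mathcal K\le q$ is also open. We need only one point satisfying both.

Take $A$ generic, and put $b_j=e_g$ for $j\in G_g$. Then $\mathcal T=\bigoplus_gU_g\otimes e_g$, and (5) gives
$$\dim\mathcal T=kq+\sum_j(d_j-1)=P.$$
Let $\xi\in\mathcal K$ and $j\in G_g$. Component $g$ of (7) gives $\lambda_j\cdot T_j\subseteq W_j+T_j$, so $\lambda_j=0$. For $g'\ne g$, component $g'$ gives $(\dot b_j)_{g'}T_j\subseteq U_{g'}$, so $(\dot b_j)_{g'}=0$ by Lemma 5. Hence $\dim\mathcal K=q$. ∎

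### A.3 Proof of Theorem 4

**A family of competitors.** Suppose that the points of $\mathcal P$ at which sparse uniqueness fails are Zariski dense. There are finitely many competing support patterns with at most $P$ parameters. One of them, with parameter variety $\mathcal P'$ and sum map $\Phi'$, must occur on a dense set.

The pairs $(z,z')$ with $\Phi(z)=\Phi'(z')$ and different multisets of terms form a constructible set that dominates $\mathcal P$. Choose a smooth irreducible locally closed subset that still dominates. In characteristic zero, a dominant morphism of smooth irreducible varieties is a submersion on a dense open set. We thus obtain a nonempty Euclidean open set $\Omega\subseteq\mathcal P$ and a holomorphic map $\sigma:\Omega\to\mathcal P'$ such that
$$\Phi=\Phi'\circ\sigma,$$
and such that $z$ and $\sigma(z)$ have different terms for every $z\in\Omega$. We may assume that $A\in\mathcal A$ and that Lemma 6 applies throughout $\Omega$.

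**The tangent spaces agree.** Since $d\Phi$ is injective and $\dim\mathcal P'\le P$, the map $d\sigma$ is bijective. After shrinking $\Omega$, the map $\sigma$ is biholomorphic onto an open set. It follows that $d\Phi'$ is injective at $\sigma(z)$ and has image $\mathcal T(z)$.

Let $\nu(a')\otimes b'$ be a term of $\sigma(z)$. Replacing $b'$ by $e^tb'$ does not change the image of $d\Phi'$, by (6). Pull this curve back by $\sigma$ and apply Lemma 6. We get
$$\nu(a')\otimes b'\in\operatorname{span}(\nu_j\otimes b_j:j\in[q])\qquad\text{for all }z\in\Omega .\tag{8}$$
We show that, after shrinking $\Omega$, only one original term occurs in (8).

**Case $k\ge2$.** We may assume that no two $b_j$ are proportional. Apply functionals dual to the independent vectors $\nu_j$ to (8). Every $b_j$ that occurs with a nonzero coefficient is then proportional to $b'$. So only one occurs.

**Case $k=1$.** All the $T_j$ are now independent. After shrinking $\Omega$, we can write
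$$\nu(a')=\sum_{j\in J}c_j\nu_j,\tag{9}$$
with $J$ fixed and the $c_j$ holomorphic and nowhere zero. Differentiate in an arbitrary direction $(\lambda_j)_j$. The derivative of the left side is $\chi\cdot\nu(a')=\sum_{j\in J}c_j\,\chi\cdot\nu_j$ for some $\chi\in\mathbb C^p$. Comparing components in $\bigoplus_jT_j$ shows that $\chi-\lambda_j$ is constant on $S_j$ for every $j\in J$. Taking only one $\lambda_j$ nonzero gives the following property.

> $(*)$ For $j\in J$ and distinct $u,v\in S_j$, there is $\chi\in\mathbb C^p$ with $\chi_u\ne\chi_v$ that is constant on each $S_l$, $l\in J\setminus\{j\}$.

In particular, two supports indexed by $J$ share at most one word. For distinct $u,v\in S_j$, only topic $j$ therefore contributes to coordinate $(n-1)e_u+e_v$ of (9). So $a'$ is nonzero on every word of $\bigcup_{j\in J}S_j$.

Suppose that $|J|\ge2$. Choose $j\in J$, distinct $u,v\in S_j$, and a word $x\notin S_j$ in another support indexed by $J$. Coordinates $(n-1)e_u+e_x$ and $(n-1)e_v+e_x$ of $\nu(a')$ are nonzero. Hence each of $\{u,x\}$ and $\{v,x\}$ lies in some $S_l$ with $l\in J\setminus\{j\}$. The vector $\chi$ in $(*)$ then satisfies $\chi_u=\chi_x=\chi_v$, a contradiction. Thus $|J|=1$.

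**Conclusion.** Every competing term is a multiple of an original term. The competing terms are independent because $d\Phi'$ is injective, so they correspond to distinct original terms. The two sums agree and the original terms are independent. Therefore every original term occurs, with multiplier one. This contradicts the choice of $\sigma$. ∎

### A.4 Proof of Theorem 1

Let $\mathcal N$ be the Zariski closure of the set of pairs $(A,B)$, now without normalization, at which sparse uniqueness fails. It is invariant under the rescalings $(a_j,b_j)\mapsto(ta_j,t^{-n}b_j)$ and under $B\mapsto QB$ for $Q\in\mathrm{GL}_k$. By Theorem 4 it is a proper subset. By invariance under rescaling, it remains proper when we require the columns of $A$ to sum to one, as we do from now on.

In each part we will find $(A,B)\notin\mathcal N$ such that any competitor in Definition 1 gives $\Phi(A,B)=\Phi(A',B')$ for some $B'$. This suffices. We have $P_k(A')\le P_k(A)$, and deleting zero terms preserves the inequality. So the two decompositions have the same $q$ terms. Proportional probability vectors are equal, and hence $A'$ is a column permutation of $A$.

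**(a)** Take $B=\mu^\top$. Since $\mathcal N$ is invariant under scaling $B$, it remains proper on the hyperplane $\sum_j\mu_j=1$. Its real points there form a null set. Now apply Lemma 1.

**(b)** Choose a set $I$ of $k$ rows such that $A_I$ has generic rank $k$. Restricting the last word to $I$ in (2) gives $\Phi(A,A_IC)$. The matrix $B=A_IC$ is not generic, since $BA_I^\top$ is symmetric. We use the $\mathrm{GL}_k$-invariance to overcome this constraint.

Choose a complex pair $(A,B)\notin\mathcal N$ with $BA_I^\top$ invertible. Replacing $B$ by $(BA_I^\top)^{-1}B$, we may assume that $BA_I^\top=\mathrm{Id}$. Let $Y$ be a right inverse of $A_I$, and set
$$C=YB+B^\top Y^\top-YY^\top .$$
Then $C$ is symmetric and $A_IC=B$. Thus the pairs $(A,C)$ with $C$ symmetric and $(A,A_IC)\in\mathcal N$ form a proper algebraic subset. This subset is invariant under scaling $C$, so it remains proper on the hyperplane $\mathbf 1^\top C\mathbf 1=1$. It is therefore a null set of model parameters.

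**(c)** For generic $A$, there is some $B$ with $(A,B)\notin\mathcal N$, and $A^{\odot n}$ has full column rank. If $C$ has full rank, then (2) with $r=n$ has the same column space as $A^{\odot n}$. For any competitor, every $\nu_j$ therefore lies in the span of the $\nu(a'_l)$. Substituting gives $\Phi(A,B)=\Phi(A',B')$ for some $B'$. ∎

## B Proof of the Random Results (Theorems 2 and 5)

We use Harris's inequality [18] in its standard form: two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

### B.1 Auxiliary lemmata

*Proof of Lemma 2.* Let $H_S$ be the set of surviving monomials supported in $S$. For $\alpha\in H_S$, choose a linear functional $\varphi_\alpha$ that vanishes on $W$ and on every $e_\beta$ with $\beta\prec\alpha$, and that satisfies $\varphi_\alpha(e_\alpha)=1$. Let $a(t)_i=t^{(n+1)^i}$ for $i\in S$, with all other entries zero. For every function $g$ on $\mathcal M$,
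$$t^{-w(\alpha)}\,\varphi_\alpha\big((g(\beta)a(t)^\beta)_\beta\big)\longrightarrow g(\alpha)\qquad(t\to0).$$
Compose each component of the map $\Psi_{a(t),W}$ in (4) with these rescaled functionals. The resulting linear maps converge to
$$\big(\lambda,(\kappa_u)_u\big)\mapsto\big(g_u(\alpha)\big)_{u\in S,\ \alpha\in H_S},\qquad g_u(\alpha)=\lambda(\alpha)\alpha_u-\kappa_u(\alpha).$$
If this limit is injective, then so is $\Psi_{a(t),W}$ for small $t\neq0$, and we are done.

Suppose that all $g_u$ vanish on $H_S$. Fix $i\in S\setminus\{i_0\}$. Let $E,E'\subseteq S$ be distinct common links of $i_0,i$, and choose $u\in E\setminus E'$. Then
$$0=g_u(E\cup\{i\})-g_u(E\cup\{i_0\})-g_u(E'\cup\{i\})+g_u(E'\cup\{i_0\})=\lambda_i-\lambda_{i_0}.$$
So $\lambda\in\Lambda(S)$ is constant, and hence zero. Each $\kappa_u$ now vanishes on $H_S$. Comparing its values on $E\cup\{i\}$ and $E\cup\{i_0\}$, for every $i$, shows that its entries are all equal. Since $H_S$ is nonempty, they are zero. ∎

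*Proof of Lemma 3.* Let $\alpha$ be an $n$-set containing $i$ but not $i+1$, and let $\tau$ transpose these two words. We claim that $\beta\prec\alpha$ implies $\tau\beta\prec\tau\alpha$, for every $\beta\in\mathcal M$.

Let $u$ be the largest index at which $\beta$ and $\alpha$ differ, so that $\beta_u<\alpha_u$. If $u\notin\{i,i+1\}$, the comparison is unchanged by $\tau$. The case $u=i+1$ is impossible, since $\alpha_{i+1}=0$. If $u=i$, then $\beta_i=\beta_{i+1}=0$. In that case $\tau\beta$ and $\tau\alpha$ last differ at $i+1$, where their values are $0$ and $1$. This proves the claim.

Applying $\tau$ to a relation $e_\alpha\in W+\operatorname{span}(e_\beta:\beta\prec\alpha)$ now shows that $\alpha\notin H(\omega)$ implies $\tau\alpha\notin H(\tau\omega)$. By invariance of the law,
$$\Pr[\alpha\notin H(\omega)]\le\Pr[\tau\alpha\notin H(\omega)].$$
Any $n$-set in $[s]$ can be moved to any $n$-set in $[p]\setminus[s]$ by such steps, moving its largest element first. Average over the $\binom{p-s}{n}$ targets, and use
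$$|\mathcal M\setminus H(\omega)|=\dim W(\omega)\le\operatorname{weight}(\omega).\qquad∎$$

*Proof of Lemma 4.* The event $\mathcal E=\{f\le\mathbb E_vf-r\}$ is increasing. Let $|\omega|$ be the sum of the coordinates. Differentiating the Poisson probabilities gives
$$u\,\frac{d}{du}\Pr\nolimits_u[\mathcal E]=\operatorname{Cov}_u(|\omega|,1_{\mathcal E}).$$
The function $|\omega|+f/D$ is nondecreasing. For $1\le u\le v$, Harris's inequality and $\mathbb E_uf\ge\mathbb E_vf$ therefore give
$$\operatorname{Cov}_u(|\omega|,1_{\mathcal E})\ \ge\ \frac1D\,\mathbb E_u\big[(\mathbb E_uf-f)1_{\mathcal E}\big]\ \ge\ \frac rD\Pr\nolimits_u[\mathcal E].$$
So $u^{-r/D}\Pr_u[\mathcal E]$ is nondecreasing on $[1,v]$. Compare its values at the endpoints. ∎

### B.2 Proof of Theorem 5

**The partition.** Give topic $j$ the load $d_j-1$, and assign the topics one at a time to a currently lightest group. Every group ends with load at most $k^{-1}\sum_j(d_j-1)+d_{\max}$. This partition depends only on the degrees.

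Fix $j$. By (1), we have $W_j=W(\omega^*)$ for a multiset $\omega^*$ of items with independent uniform supports. It is independent of $S_j$, and its weight is at most
$$P_k(A)/k+d_{\max}\le(\rho+o(1))N.\tag{10}$$
We show, uniformly in $j$, that $a_j$ fails to be generically free over $W_j$ with probability
$$O\big(p^{-n-1/2}\log^2p\big).\tag{11}$$
Condition 3 gives $q=O(p^n)$, so a union bound then proves the theorem.

**Constants.** Put $\theta=(1-\frac1{2n})(1-\rho)^2$. Choose a fixed $\delta\in(0,1/2)$ so small that
$$\eta:=1-\frac{(1+\delta)^3\rho}{(1-\delta)^n}>0\qquad\text{and}\qquad\eta^2-2\delta\ge\theta .$$
Let $K=[\lfloor\delta p\rfloor]$ and $F=\binom{|K|-2}{n-1}=\Theta(p^{n-1})$. Throughout, $p$ is sufficiently large.

**Step 1: Poisson domination.** Classify the items of $\omega^*$ by type and support size. There are at most $2d_{\max}$ classes. If class $c$ has $q_c$ items, put
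$$m_c=(1+\delta)q_c+c_0\log p,\qquad c_0=2(n+2)(1+\delta)/\delta .$$
Let $\omega_u$ contain a Poisson number of items of each class $c$, with mean $um_c$ and independent uniform supports. Equivalently, the multiplicities of the individual items are independent Poisson variables with means proportional to $u$. The law of $\omega_u$ is invariant under permutations of the words.

We have $m_c-q_c\ge c_0\log p$ and $(m_c-q_c)/m_c\ge\delta/(1+\delta)$. The Poisson lower tail bound gives
$$\Pr[\operatorname{Poisson}(m_c)<q_c]\le\exp\Big(-\frac{(m_c-q_c)^2}{2m_c}\Big)\le p^{-n-2}.$$
We can therefore couple $\omega^*\subseteq\omega_1$ except with probability $O(p^{-n-1})$. On this event, $H(\omega^*)\supseteq H(\omega_1)$.

**Step 2: Common links in expectation.** Put $v=1+\delta$. Condition 2 gives $d_{\max}^2\log p=o(N)$. Hence, by (10),
$$\mathbb E[\operatorname{weight}(\omega_v)]\le(1+\delta)^2(\rho+o(1))N.$$
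Also $\binom{p-|K|}{n}=(1+o(1))(1-\delta)^nN$. By Lemma 3, every $n$-subset of $K$ lies in $H(\omega_v)$ with probability at least $\eta$.

For distinct $i,i'\in K$, let $f_{ii'}(\omega)$ count their common links contained in $K$. Survival of a monomial is a decreasing event, so Harris's inequality gives
$$\mathbb E f_{ii'}(\omega_v)\ge\eta^2F.$$

**Step 3: Common links with high probability.** Adding an item removes at most $d_{\max}$ surviving monomials. For fixed $i,i'$, the pairs $\{E\cup\{i\},E\cup\{i'\}\}$ are disjoint as $E$ varies. So adding an item decreases $f_{ii'}$ by at most $d_{\max}$. Lemma 4 gives
$$\Pr\big[f_{ii'}(\omega_1)\le(\eta^2-\delta)F\big]\le(1+\delta)^{-\delta F/d_{\max}}.$$
By Condition 2, $F/(d_{\max}\log p)\to\infty$, so this bound is smaller than any fixed inverse power of $p$. Take a union bound over pairs and use Step 1. Except with probability $O(p^{-n-1})$,
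$$f_{ii'}(\omega^*)\ge(\eta^2-\delta)F\qquad\text{for all distinct }i,i'\in K.\tag{12}$$

**Step 4: Placing the topic.** Generic freeness is preserved when the same permutation is applied to $S_j$ and to $\omega^*$. The law of $\omega^*$ is permutation invariant, and $\omega^*$ is independent of $S_j$. The conditional probability of failure is therefore the same for every value of $S_j$. To compute it, we may draw $S_j$ uniformly from the subsets of $K$ of size $d=d_j$.

Fix $\omega^*$ satisfying (12), and draw the elements $i_0,\dots,i_{d-1}$ of $S_j$ in random order. Fix $s\ge1$ and condition on $i_0,i_s$. From the remaining elements, form $\ell=\lfloor(d-2)/(n-1)\rfloor$ disjoint blocks of size $n-1$, and reveal them in turn.

At any stage, at most a fraction $(n-1)d/(|K|-2)\le\delta$ of the $F$ candidate sets meet an earlier block. By (12), the next block is a common link of $i_0,i_s$ with conditional probability at least $\eta^2-2\delta\ge\theta$. So fewer than two blocks are common links with probability at most $\ell(1-\theta)^{\ell-1}$.

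Summing over $s$, the hypothesis of Lemma 2 fails with probability
$$O\big(d^2e^{-\theta d/(n-1)}\big).$$
The function $d^2e^{-\theta d/(n-1)}$ decreases for large $d$. At $d=n^2(1-\rho)^{-2}\log p$ we have
$$\frac{\theta d}{n-1}=\frac{n(2n-1)}{2(n-1)}\log p\ \ge\ \Big(n+\frac12\Big)\log p .$$
Thus the failure probability is bounded as in (11). When the hypothesis of Lemma 2 holds, it gives a vector with support $S_j$ that is free over the generic space $W_j$. By Section A.1, freeness then holds for generic $A$. ∎

### B.3 Proof of Theorem 2

For (b), Condition 3 holds with $k=1$. Apply Theorems 5 and 1(a).

For (a), take $k=\lceil q^{1/n}\rceil$. Since $q\le p^n$,
$$P_k(A)/k\ \le\ q+q^{1-1/n}d_{\max}\ \le\ \rho N+p^{n-1}d_{\max}=(\rho+o(1))N.$$
Theorem 5 gives Condition 1 with the stated probability. The tensors $a_j^{\otimes n}$ are then generically independent. Hence $(\operatorname{rank}A)^n\ge q$, so $\operatorname{rank}A\ge k$. Apply parts (b) and (c) of Theorem 1. ∎

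## C Proof of the Necessary Conditions (Theorem 3)

A generic $A$ has distinct columns. So a matrix $A'\ne A$ that is sufficiently close to $A$ is not a column permutation of it.

**Lemma 7 (Moving the topics).** Suppose that $\sum_{j\in J}d_j>N_m$. For generic probability vectors $a_j$ with the given supports and generic weights $\mu_j>0$, the equation
$$\sum_{j\in J}\mu'_j(a'_j)^{\otimes m}=\sum_{j\in J}\mu_ja_j^{\otimes m}$$
has solutions arbitrarily close to $(a,\mu)$ in which the $a'_j$ are probability vectors with the same supports and $a'\ne a$. These solutions satisfy $\sum_{j\in J}\mu'_j=\sum_{j\in J}\mu_j$.

*Proof.* The sum map has $\sum_{j\in J}d_j$ parameters and takes values in a space of dimension $N_m$. Its differential therefore has a nonzero kernel. Work at a point where both this differential and the family $(a_j^{\otimes m})_{j\in J}$ have maximal rank. By the constant rank theorem, it suffices to find a kernel vector that moves some $a_j$.

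If the tensors $a_j^{\otimes m}$ are independent, every nonzero kernel vector does so. Otherwise, choose a smooth local relation $\sum_jc_j(a)a_j^{\otimes m}=0$ with $c_l\ne0$ for some $l$. Differentiate it in a nonzero direction $\dot a_l$, which exists because $d_l\ge2$. The result is a kernel vector whose $a_l$-component is $(c_l/\mu_l)\dot a_l\ne0$.

The last assertion follows by summing all entries of the tensors. ∎

The conclusion is unchanged when all weights are scaled together. It therefore also holds for generic weights summing to one.

**Proof of (a).** Apply Lemma 7 with $J=[q]$, and choose any prior with mean $\mu'$. ∎

**Proof of (b).** Since $q>N$, there is a column $j$ whose removal does not reduce the generic rank of $A^{\odot n}$. Take $A$ generic, and change $a_j$ slightly within its support to obtain $A'$. The rank cannot exceed its generic value. So both $a_j^{\otimes n}$ and $(a_j')^{\otimes n}$ lie in the span of the other columns. Expanding their difference in those columns gives
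$$A^{\odot n}=(A')^{\odot n}Q,$$
where $Q\to\mathrm{Id}$ as $A'\to A$. Summing entries gives $\mathbf 1^\top Q=\mathbf 1^\top$.

Let $R=\lceil m/n\rceil$. A generic moment $\mathbb E[h^{\otimes R}]$ lies in the relative interior of $\mathcal C_R$. The tensor $\mathbb E[(Qh)^{\otimes R}]$ is close to it and lies in the same affine hull. It therefore equals $\mathbb E[(h')^{\otimes R}]$ for some prior on the simplex. By Lemma 1, the two models have the same law of $R$ blocks. ∎

**Proof of (c).** Put $G=A^{\odot(n-1)}$, with $A$ generic. Choose $I\subseteq[q]$ indexing a basis of its columns, and let $J=[q]\setminus I$. Since $|I|\le N_{n-1}$, we have $\sum_{j\in J}d_j>N$.

Let $Z(A)$ be the matrix whose columns form a basis of $\ker G$ and whose rows indexed by $J$ form the identity. It depends continuously on $A$ near the chosen point. Its columns sum to zero, because those of $G$ sum to one. Let $U$ be the space of real vectors supported on $I$ with sum zero. Then
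$$\mathbb R^q=\mathbb R\mu\oplus U\oplus\ker G.\tag{13}$$
Take a bounded, centered random vector $u\in U$ whose covariance $C_U$ has range $U$. Take also an independent vector $\zeta$ of independent uniform signs. For small $t>0$,
$$h=\mu+t\,(u+Z(A)\zeta)\tag{14}$$
stays in a compact subset of the interior of the simplex. Its second moment is $\mu\mu^\top+t^2(C_U+ZZ^\top)$, which has full rank by (13). By (2), the law of $2n-1$ words is
$$(A^{\odot n}\mu)(G\mu)^\top+t^2A^{\odot n}C_UG^\top .\tag{15}$$
The second term depends only on the topics in $I$. The first depends only on $A^{\odot n}\mu$, since $G\mu$ is a marginal of it.

Use Lemma 7, with $m=n$, to move the topics and weights in $J$ while preserving $A^{\odot n}\mu$. Define $h'$ by (14) with $\mu'$ and $Z(A')$. For a small enough move this is a valid prior, and (15) is unchanged. ∎

## References

[1] A. Anandkumar, D. Hsu, M. Janzamin and S. Kakade. When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. arXiv:1308.2853, 2013.

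[2] Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[3] D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

[4] J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.

[5] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

[6] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

[7] L. Chiantini, G. Ottaviani and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* 369, 2017.

[8] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

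[9] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

[10] M. Drton, A. Grosdos, I. Portakal and N. Sturma. Algebraic sparse factor analysis. arXiv:2312.14762.

[11] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.

[12] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[13] H. Abo, G. Ottaviani and C. Peterson. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361, 2009.

[14] B. Sturmfels and S. Sullivant. Combinatorial secant varieties. *Pure Appl. Math. Q.* 2, 2006.

[15] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

[16] G. Grimmett and M. Piza. Decay of correlations in random-cluster models. *Comm. Math. Phys.* 189, 1997.

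[17] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* 63, 2017.

[18] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
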